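\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pv}{\mathrm{PV}\!\!\int}

\begin{document}

\title{Divergence and Ultimate Accuracy of the Eigenvalue Expansions for Finite Capacity Processor Shared Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\rule[1ex]{\textwidth}{.5pt}\end{center}
\noindent We consider the $M/M/1$ processor shared queue with room for $K$ customers. Its sojourn time density is a sum of $K$ exponentials, and Zhen and Knessl gave the first few terms in the expansions of the smallest decay rates as $K\to\infty$. We determine how much can be gained by adding more terms. The eigenvalue index is fixed, and the traffic intensity is either a fixed $\rho\neq1$ or $\rho=1+\eta K^{-2/3}$ with $\eta$ fixed. We prove that each expansion exists to all orders and diverges, and we find the asymptotic form of its late coefficients. We then compute the error of the best partial sum. After division by an explicit scale, this error is asymptotically uniformly distributed on $[0,\frac12]$ as $K$ runs through the integers. The scale therefore gives an upper bound for all large $K$, and a lower bound of the same order outside a set of arbitrarily small density. For $\rho<1$ it is a multiple of $K^{-19/12}\exp(-\pi\sqrt K-\frac{\pi}{2}rK^{1/6})$, where $r$ is a root of the Airy function.
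\begin{center}\rule[1ex]{\textwidth}{.5pt}\end{center}

\section{Introduction}

Under processor sharing (PS) a server divides its effort equally among all customers present. A customer is then slowed down by later arrivals, and this makes the sojourn time hard to analyze even for the $M/M/1$ model. Its transform was found by Coffman, Muntz and Trotter \cite{CMT}. Guillemin and Boyer \cite{GB} gave a spectral representation in terms of Pollaczek polynomials.

In the finite capacity model, an arrival that finds $K$ customers present is lost. Knessl \cite{K90,K93} studied the moments and the distribution of the sojourn time for large $K$. The density is a combination of exponentials $e^{-\nu_jt}$ with $\nu_0<\nu_1<\cdots<\nu_{K-1}$. Zhen and Knessl expanded $\nu_0$ in \cite{ZK09}, starting from an exact transform. In \cite{ZK13} they treated each fixed $j$ by formal singular perturbation methods. For traffic intensity $\rho<1$ they found
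\begin{equation}\label{zk1}
\nu_j=(1-\sqrt\rho)^2+\frac{\sqrt\rho}{K}-\frac{\sqrt\rho\,r_j}{K^{4/3}}+\frac{8\sqrt\rho\,r_j^2}{15K^{5/3}}+\cdots,
\end{equation}
where $0>r_0>r_1>\cdots$ are the roots of the Airy function $\Ai$. Similar series hold for $\rho=1+\eta K^{-2/3}$, and for $\rho>1$ with $j\ge1$. The remaining case $\rho>1$, $j=0$ is different:
\begin{equation}\label{zk2}
\nu_0=\frac1K+\frac{1}{(\rho-1)K^2}+\frac{1}{(\rho-1)^2K^3}+\cdots.
\end{equation}
The next term of \eqref{zk2} is given in \cite{ZK09}.

In the tail of the density, an error in $\nu_0$ is multiplied by $t$. For this reason it is remarked in \cite[\S3.5]{ZK13} that higher terms would extend the tail formulas to longer times. Here we find exactly how far this can be taken. We prove that each of these expansions exists to all orders and diverges, and that its late coefficients are all negative. For $\rho<1$ the best partial sum of \eqref{zk1} has about $\frac{3\pi}{2}\sqrt K$ terms, and its error is
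\[
\frac{\sqrt{2\rho}}{3\pi^2\Ai'(r_j)^2}\,K^{-19/12}\,e^{-\pi\sqrt K-\frac\pi2r_jK^{1/6}}
\left[\,\Big\|\frac{3\pi}{2}\sqrt K+\frac{\pi r_j}{4}K^{1/6}+\frac{19}{4}\Big\|+o(1)\right].
\]
Here $\|\cdot\|$ is the distance to the nearest integer. We obtain formulas of the same precision in the other cases. For \eqref{zk2} the exponential scale is $\rho^{-K}$, and the loads $\rho=2,\frac32,\frac43,\dots$ are exceptional. An analytic change of the expansion parameter, such as replacing $K$ by $K+\frac12$, leaves all these scales unchanged.

The closest rigorous work that we know concerns the extreme zeros of Pollaczek polynomials; see Ismail \cite{Is}, Bo and Wong \cite{BoW}, and Huang and Wong \cite{HW}. That work gives the first terms of expansions like \eqref{zk1}, for a different boundary condition. Nemes \cite{Ne} studied remainders of arbitrary order for the large zeros of cylinder and Airy functions, which lie far from any turning point. Chapman \cite{Ch} finds late terms of eigenvalue expansions for several differential equations by matched asymptotics. We know of no earlier result on the late terms or the best truncation of \eqref{zk1} or \eqref{zk2}.

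Our method has classical sources. Late coefficients are computed from an exponentially small discontinuity, as in the work of Bender and Wu \cite{BW} on the anharmonic oscillator. We use the Cauchy--Heine form of this argument \cite{Ba}. The role of a neighboring saddle point is familiar from Berry and Howls \cite{BH}, and principal value remainders for series of constant sign are familiar from Dingle \cite{Di}. The main task here is to continue the eigenvalue around a full circle in the small parameter. For \eqref{zk1} this means three turns in $K$. The characteristic function jumps in several directions, but we show that off the positive axis it is only multiplied by a nonzero factor, up to negligible terms. Its zeros do not feel these jumps.

Section 2 formulates the problem and section 3 lists the results. They are proved in section 4. Section 5 evaluates the formulas for the parameter values used in \cite{ZK13}.

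\section{Statement of the problem}

Take service rate $1$ and arrival rate $\rho$. Let $p_n(t)$ be the sojourn time density of a customer who finds $n$ others present. Then \cite[\S2]{ZK13}
\begin{equation}\label{ode}
p_n'=\rho\,p_{n+1}+\frac{n}{n+1}\,p_{n-1}-(1+\rho)p_n\quad(0\le n\le K-1),\qquad p_K=p_{K-1}.
\end{equation}
We look for solutions $p_n=e^{-\nu t}\rho^{-n/2}U_n$ and write $\nu=(1-\sqrt\rho)^2+\sqrt\rho\,\lambda$. This gives
\begin{equation}\label{rec}
U_{n+1}+\frac n{n+1}U_{n-1}=(2-\lambda)U_n,\qquad U_0=1.
\end{equation}
The eigenvalues $\nu_j$ correspond to the roots $\lambda_0<\cdots<\lambda_{K-1}$ of $\Delta=U_K-\sqrt\rho\,U_{K-1}$. They are real and simple, since \eqref{rec} can be symmetrized to a Jacobi matrix.

By \eqref{rec}, the function $U(\zeta)=\sum U_n\zeta^n$ satisfies $[1-(2-\lambda)\zeta+\zeta^2]U'=(2-\lambda-\zeta)U$. Setting $2-\lambda=2\cosh\gamma$, we obtain
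\begin{equation}\label{gen}
\Delta=\frac1{2\pi i}\oint(1-\sqrt\rho\,\zeta)(1-\zeta e^{\gamma})^{-b-1}(1-\zeta e^{-\gamma})^{b}\,\frac{d\zeta}{\zeta^{K+1}},
\qquad b=\frac1{e^{2\gamma}-1},
\end{equation}
over a small circle about $0$. The two exponents add up to $-1$. Hence the circle can be deformed into a loop about a cut from $e^{-\gamma}$ to $e^\gamma$. An equivalent integral appears in \cite{ZK09}.

Let $\ep=K^{-1}$ when $\rho>1$ is fixed and $j=0$, and let $\ep=K^{-1/3}$ in all other cases. Given an asymptotic expansion $\nu_j\sim\sum_{k\ge0}a_k\ep^k$, we define
\[
\nu_j^{[N]}=\sum_{k<N}a_k\ep^k,\qquad E(K)=\inf_{N\ge0}\big|\nu_j-\nu_j^{[N]}\big|.
\]
Thus $E(K)$ is the least error available when all the coefficients are known and $N$ is chosen separately for each $K$. We say that the expansion has \emph{error scale} $T(K)$ and \emph{crossing index} $M(K)$ if, as $K\to\infty$,
\begin{align}
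\nu_j-\nu_j^{[N]}&=T(K)\,\big[N-M(K)+o(1)\big]\quad\text{whenever }N-M(K)=O(1),\label{cross}\\
E(K)&=T(K)\,\big[\,\|M(K)\|+o(1)\big].\label{best}
\end{align}
Throughout, $j$ is fixed, and so is $\rho$ or $\eta$. We do not claim uniformity in these parameters.

\section{Summary of results}

We use the notation
\[
I(r)=\int_r^\infty\Ai(x)^2\,dx=\Ai'(r)^2-r\Ai(r)^2 .
\]

\subsection{The case $\rho<1$}

\begin{theorem}\label{t1}
Fix $0<\rho<1$ and $j\ge0$, and put $r=r_j$. Then $\nu_j$ has a complete asymptotic expansion $\sum a_kK^{-k/3}$, which begins as in \eqref{zk1}. As $k\to\infty$,
\begin{equation}\label{lateA}
a_k\sim-\frac{\sqrt\rho}{3\pi^2I(r)}\;\frac{\Gamma\big(\frac{2k-8}{3}\big)}{\pi^{(2k-8)/3}}\;\exp\Big\{-r\Big(\frac{\pi^2k}{12}\Big)^{1/3}\Big\},
\end{equation}
so the series diverges for every $K$. Its error scale and crossing index are
\begin{align}
T(K)&=\frac{\sqrt{2\rho}}{3\pi^2I(r)}\,K^{-19/12}\exp\Big\{-\pi\sqrt K-\frac\pi2\,rK^{1/6}\Big\},\label{TA}\\
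M(K)&=\frac{3\pi}2\sqrt K+\frac{\pi}4\,rK^{1/6}+\frac{19}4.\label{MA}
\end{align}
\end{theorem}

\subsection{The case $\rho>1$}

Put
\[
\alpha=\frac1{\rho-1},\qquad \ell=\log\rho,\qquad C_0=\alpha^{\alpha-1}(\alpha+1)^{\alpha}e^{2\alpha}\,\Gamma(1+\alpha)^2 .
\]
Define $C$, $\beta$ and $\kappa$ by
\begin{equation}\label{cases}
\begin{array}{llll}
C=\pi^{-2}\sin^2(\pi\alpha)\,C_0,\ &\beta=2\alpha+1,\ &\kappa=\cot\pi\alpha&\text{if }\alpha\notin\mathbb Z,\\[6pt]
C=4\alpha^4(\alpha+1)^2C_0,&\beta=2\alpha+3,&\kappa=\dfrac{K}{2\pi\alpha^2(\alpha+1)}\ &\text{if }\alpha\in\mathbb Z.
\end{array}
\end{equation}
Let $\xi$ be the real solution of
\begin{equation}\label{xi}
\int_0^\xi e^{s^2/2}\,ds=\sqrt{\pi/2}\;\kappa .
\end{equation}

\begin{theorem}\label{t2}
Fix $\rho>1$. For fixed $j\ge1$ the conclusions of Theorem \ref{t1} hold with $r_{j-1}$ in place of $r_j$. The eigenvalue $\nu_0$ has a complete asymptotic expansion $\sum a_kK^{-k}$, with $a_0=0$, $a_1=1$ and
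\[
a_k\sim-C\,\frac{\Gamma(k-\beta)}{\ell^{\,k-\beta}},\qquad k\to\infty .
\]
Its error scale and crossing index are
\[
T(K)=C\sqrt{\frac{2\pi}{\ell}}\;e^{\xi^2/2}K^{-\beta-1/2}\rho^{-K},\qquad
M(K)=K\ell+\xi\sqrt{K\ell}+\beta+\frac23+\frac{\xi^2}6 .
\]
\end{theorem}

If $\alpha$ is not an integer, then $\xi$ is constant and $T(K)$ has order $K^{-2\alpha-3/2}\rho^{-K}$. At the loads $\rho=2,\frac32,\frac43,\dots$ the factor $\sin^2\pi\alpha$ vanishes, but the series still diverges. There $\xi\sim\sqrt{2\log K}$, and $T(K)$ has order $K^{-2\alpha-5/2}\sqrt{\log K}\,\rho^{-K}$.

\subsection{The case $\rho\sim1$}

Let $r_0^*>r_1^*>\cdots$ be the real roots of $\Ai'+\frac\eta2\Ai$.

\begin{theorem}\label{t3}
Fix $\eta\in\mathbb R$ and $j\ge0$, and let $\rho=1+\eta K^{-2/3}$. Then $\nu_j$ has a complete asymptotic expansion in powers of $K^{-1/3}$, beginning with $K^{-1}+(\eta^2/4-r_j^*)K^{-4/3}$. Its late coefficients, error scale and crossing index are given by \eqref{lateA}--\eqref{MA}, with $r=r_j^*$ and with $\rho$ replaced by $1$.
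\end{theorem}

\subsection{The lower bound}

By \eqref{best}, $E(K)\le(\frac12+o(1))T(K)$. The next theorem gives the matching lower bound.

\begin{theorem}\label{t4}
In each case of Theorems \ref{t1}--\ref{t3}, and for $0<\delta<\frac12$, the set of capacities $K$ for which
\[
\big|\nu_j-\nu_j^{[N]}\big|\ge\delta\,T(K)\quad\text{for every }N\ge0
\]
has natural density $1-2\delta$. The same holds, with the same $T(K)$, if $\nu_j$ is expanded in powers of any fixed real analytic function $\tilde\ep=\ep+O(\ep^2)$.
\end{theorem}

In particular $\liminf E/T=0$, so the exceptional set cannot be removed. The bound concerns partial sums, and it does not apply to other summation methods. For example, \eqref{cross} shows that linear interpolation of the partial sums at $N=M(K)$ has error $o(T(K))$.

\subsection{Tail behaviors}

Replacing $\nu_0$ by $\nu_0^{[N]}$ multiplies $e^{-\nu_0t}$ by $\exp\{t(\nu_0-\nu_0^{[N]})\}$. If $t\,T(K)\to0$, a suitable $N=N(K)$ makes this factor tend to $1$. If $t\,T(K)\to\infty$, then $t\,E(K)\to\infty$ along a set of capacities of density one, by Theorem \ref{t4}. So $1/T(K)$ is the time scale at which adding terms stops extending the tail formulas.

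For $\rho<1$, the amplitude of the tail derived formally in \cite[\S3.5]{ZK13} is a function of $\rho$ times
\[
\Ai'(r_0)^{-2}K^{-4/3}\exp\Big\{-\pi\sqrt K-\frac\pi2r_0K^{1/6}\Big\}.
\]
By \eqref{TA} this is a multiple of $K^{1/4}T(K)$. Thus the same quantity gives the amplitude of the tail and limits the accuracy of the series for its decay rate. We do not use this observation below.

\section{Derivations}

\subsection{Late terms and truncation errors}

A sector will mean a set $\{0<|\ep|<\ep_0,\ \omega<\arg\ep<\omega'\}$, where $\ep_0$ may be decreased as needed. A holomorphic function is called \emph{real} if it is real for $\ep>0$ and for real values of its other variables. The letter $c$ denotes various positive constants.

\begin{lemma}\label{lem}
Let $\tau,C>0$, $A'>A>0$ and $\beta,B\in\mathbb R$. Let $0=\omega_0<\omega_1<\dots<\omega_n=\pi$. For $1\le m\le n$ let $Y_m$ be bounded and holomorphic in a sector containing the directions $\omega_{m-1}\le\arg\ep\le\omega_m$. Assume the following.
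\begin{enumerate}
\item[(i)] For $1\le m<n$, $Y_{m+1}-Y_m=O(e^{-A'|\ep|^{-\tau}})$ in a sector about the direction $\omega_m$. Also $Y_n$ takes real values on the negative axis.
\item[(ii)] In a sector about the positive axis, $Y_1=X+i\pi D$ with $X$ and $D$ real, and uniformly
\[
D(\ep)\sim-C\ep^\beta\exp\{-A\ep^{-\tau}-B\ep^{-\tau/3}\}.
\]
\item[(iii)] Along a sequence $\ep\downarrow0$ we have $\nu=X(\ep)+\pi\kappa D(\ep)$, where $\kappa=O(1/\ep)$ is real.
\end{enumerate}
Then $\nu\sim\sum a_k\ep^k$, with real coefficients that satisfy
\begin{equation}\label{late}
a_k\sim-\frac C\tau\;\frac{\Gamma((k-\beta)/\tau)}{A^{(k-\beta)/\tau}}\exp\Big\{-B\Big(\frac{k}{\tau A}\Big)^{1/3}\Big\}.
\end{equation}
With $\xi$ defined by \eqref{xi}, the relations \eqref{cross} and \eqref{best} hold for
\begin{align}
T&=\frac{|D(\ep)|}{\tau}\sqrt{\frac{2\pi\ep^{\tau}}{A}}\;e^{\xi^2/2},\label{Tgen}\\
M&=\tau A\ep^{-\tau}+\tau\xi\sqrt{A\ep^{-\tau}}+\frac{\tau B}3\ep^{-\tau/3}+\beta+\frac12+\frac\tau6(1+\xi^2).\label{Mgen}
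\end{align}
\end{lemma}

\begin{proof}
\emph{The expansion.} Reflect the $Y_m$ into the lower half plane. Apply Cauchy's formula in each wedge of a small disc $|\ep|\le\ep_0$, and add the results. The vertex contributes nothing, since the $Y_m$ are bounded. The jump across the positive axis is $2\pi iD$. Letting $\ep$ approach this axis from above, we get
\[
X(\ep)=\pv_0^{\ep_0}\frac{D(t)}{t-\ep}\,dt+\int_\Sigma\frac{J(t)}{t-\ep}\,dt,\qquad0<\ep<\ep_0/2 .
\]
Here $\Sigma$ consists of the circle $|t|=\ep_0$ and the radii in the directions $\pm\omega_1,\dots,\pm\omega_{n-1}$. By (i), $J(t)=O(e^{-A'|t|^{-\tau}})$ on $\Sigma$. Therefore, uniformly for $N\ge1$,
\begin{equation}\label{Sig}
\int_\Sigma|J(t)|\,|t|^{-N-1}|dt|=O(H_N),\qquad H_N=\Gamma(N/\tau)\,A'^{\,-N/\tau}.
\end{equation}
Define
\[
a_k=\int_0^{\ep_0}D(t)t^{-k-1}dt+\int_\Sigma J(t)t^{-k-1}dt .
\]
Expand $1/(t-\ep)$ in a finite geometric series. Since $|t-\ep|\ge c|t|$ on $\Sigma$,
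\begin{equation}\label{rem}
\nu-\nu^{[N]}=\pv_0^{\ep_0}\Big(\frac\ep t\Big)^N\frac{D(t)}{t-\ep}\,dt+\pi\kappa D(\ep)+O(\ep^NH_N).
\end{equation}
For fixed $N$ the function $t^{-N}D(t)$, extended by zero to $t\le0$, is continuously differentiable, by (ii) and Cauchy's estimates. So \eqref{rem} is $O(\ep^N)$, which proves the expansion. Its coefficients are real because $\nu$ is.

\emph{The late terms.} Put $s=At^{-\tau}$ and $k'=(k-\beta)/\tau$. The first integral in $a_k$ becomes
\[
-\frac{C}{\tau A^{k'}}\int_{A\ep_0^{-\tau}}^\infty s^{k'-1}e^{-s}e^{-B(s/A)^{1/3}}(1+o(1))\,ds,
\]
where the $o(1)$ is bounded and refers to $s\to\infty$. The gamma density $s^{k'-1}e^{-s}/\Gamma(k')$ concentrates at $s=k'+O(\sqrt{k'})$. Under this density the mean of $\exp\{ck'^{-2/3}|s-k'|\}$ tends to $1$ for each $c$. Since $|s^{1/3}-k'^{1/3}|\le k'^{-2/3}|s-k'|$, we may replace $s^{1/3}$ by $k'^{1/3}$. The integral over $\Sigma$ is exponentially smaller, by \eqref{Sig}. This proves \eqref{late}.

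\emph{The remainder near $N=M$.} Let $\psi(x)=\log[D(\ep e^x)/D(\ep)]$, $\mu=\psi'(0)$ and $V=-\psi''(0)$. Because (ii) holds in a sector, it may be differentiated. This gives
\[
\mu=\tau A\ep^{-\tau}+\frac{\tau B}{3}\ep^{-\tau/3}+\beta+o(1),\qquad V=\tau^2A\ep^{-\tau}+O(\ep^{-\tau/3}).
\]
It also gives $\psi'''(0)=\tau V+O(V^{1/3})$, and $\psi''''=O(V)$ near $x=0$. Write $N=\mu+\frac12+y\sqrt V$ and suppose that $|y|\le\log V$. With $t=\ep e^x$, the principal value in \eqref{rem} equals
\begin{equation}\label{pvx}
D(\ep)\;\pv_{-\infty}^{\log(\ep_0/\ep)}\exp\big\{\psi(x)-\mu x-y\sqrt Vx\big\}\,\frac{dx}{2\sinh(x/2)}.
\end{equation}
Let $e_2(x)=e^{-x}-1+x$. On the whole range of integration, (ii) gives
\[
\psi(x)-\mu x=-A\ep^{-\tau}e_2(\tau x)-B\ep^{-\tau/3}e_2(\tau x/3)+O(1+|x|).
\]
We have $0\le e_2(x/3)\le e_2(x)$ and $e_2(x)\ge c\min(x^2,|x|)$. So the range $|x|>V^{-9/20}$ contributes $O(e^{-cV^{1/10}})$ to the integral in \eqref{pvx}. In the remaining range we put $x=s/\sqrt V$, and the integrand becomes
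\[
e^{-ys-s^2/2}\Big[1+\frac{\tau s^3}{6\sqrt V}+O\Big(\frac{s^2+s^6}V\Big)\Big]\frac{ds}s .
\]
Differentiation in $y$ shows that $\pv_{\mathbb R}e^{-ys-s^2/2}ds/s=-\sqrt{2\pi}\int_0^ye^{s^2/2}ds$. Next, $N/\tau\sim A\ep^{-\tau}$, so Stirling's formula gives
\[
\ep^NH_N=\exp\big\{-A\ep^{-\tau}[1+\log(A'/A)+o(1)]\big\}.
\]
This is exponentially smaller than $D(\ep)$. Using \eqref{xi}, we conclude that
\begin{equation}\label{rem2}
\nu-\nu^{[N]}=\sqrt{2\pi}\,D(\ep)\left[\int_y^\xi e^{s^2/2}ds+\frac{e^{y^2/2}}{\sqrt V}\Big(\frac\tau6(1+y^2)+o(1)\Big)\right].
\end{equation}
By (iii), $\xi=O(\sqrt{\log V})$. Hence $M=\mu+\frac12+\xi\sqrt V+\frac\tau6(1+\xi^2)+o(1)$. If $N-M=O(1)$, then $y-\xi=O(V^{-1/2}\log V)$. The bracket in \eqref{rem2} is then $V^{-1/2}e^{\xi^2/2}[M-N+o(1)]$. As $D(\ep)<0$, this is \eqref{cross}.

\emph{The best truncation.} By \eqref{late} there is a $k_0$ with $a_k<0$ for $k\ge k_0$. So $\nu-\nu^{[N]}$ increases with $N$ for $N\ge k_0$. By \eqref{cross} it changes sign within distance $2$ of $M$. Its least modulus over $N\ge k_0$ is therefore $T[\|M\|+o(1)]$. For $N<k_0$ the error is at least $c\ep^{k_0}$, because $a_{k_0}\ne0$. This is much larger than $T$, and \eqref{best} follows.
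\end{proof}

To verify (ii) and (iii), it suffices to find real functions $X$ and $D$ that satisfy them with $Y_1=X+i\pi D+O(e^{-A'|\ep|^{-\tau}})$. Indeed, the exact $X$ and $D$ are recovered from $Y_1(\ep)\pm\overline{Y_1(\bar\ep)}$, and they differ from these functions by the same order. This changes $\kappa$ by an exponentially small amount.

We also need a standard consequence of Rouch\'e's and Taylor's theorems. Let $F(\ep,z)=F_\infty(z)+O(\ep)$ be holomorphic for $\ep$ in a sector and $z$ in a disc about a simple zero $r$ of $F_\infty$. Then $F$ has exactly one zero $z(\ep)$ near $r$. It is holomorphic in $\ep$ and equals $r+O(\ep)$. If $G$ is holomorphic and $|G|\le\delta(\ep)\to0$ on the disc, then the corresponding zero of $F+G$ is
\begin{equation}\label{zero}
z(\ep)-\frac{G(\ep,z(\ep))}{F_z(\ep,z(\ep))}+O(\delta^2).
\end{equation}

\subsection{The case $\rho<1$}\label{sA}

We allow any fixed $\rho\ge0$ with $\rho\ne1$, since the other values will also be needed. Put
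\[
K=\sigma^{-6},\qquad\ep=\sigma^2,\qquad\lambda=\ep^3-\ep^4z,\qquad\theta=2\arcsin\big(\tfrac12\sigma^3\sqrt{1-\ep z}\big),
\]
where $z$ lies in a large fixed disc. Then $\gamma=i\theta$ and $b=-\frac12-\frac i2\cot\theta$.

\paragraph{The integral.}
First let $\sigma>0$ and $z$ be real. In \eqref{gen} take the cut along the short arc from $e^{-i\theta}$ to $e^{i\theta}$. Substitute $\zeta=e^{-\theta s}$ and $s=\tan u$. The map $u\mapsto s$ takes the strip $0<\Re u<\pi$ onto the sphere cut along $[-i,i]$, and $s\mp i=\mp ie^{\pm iu}/\cos u$. It follows that $\Delta$ is a nonzero multiple of $[P]$, where $P$ is a fixed loop about $\pi/2$ in this strip and
\begin{equation}\label{br}
[P]=\frac1{2\pi i\sigma}\int_P g\,h\,\sec u\;\exp\{K\theta\tan u-u\cot\theta\}\,du .
\end{equation}
Here
\[
g=\frac{\sqrt\rho\,e^{-\theta s}-1}{\sqrt\rho-1},\qquad
h=e^{1/2}\Big(\frac{1-e^{-\theta(s-i)}}{\theta(s-i)}\Big)^{-b-1}\Big(\frac{1-e^{-\theta(s+i)}}{\theta(s+i)}\Big)^{b}.
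\]
Since $\log[(1-e^{-x})/x]=-x/2+O(x^2)$, both $g$ and $h$ are $1+O(\theta)$ for bounded $s$.

We use \eqref{br} to define $[P]$ for complex $z$, for small complex $\sigma\neq0$, and for any path $P$ in a fixed compact set that avoids the poles of $\tan u$. The result is holomorphic in $\sigma$ and $z$. Write $P+\pi$, $-P$ and $\bar P$ for the images of $P$ under $u\mapsto u+\pi$, $-u$ and $\bar u$. Directly from \eqref{br},
\begin{gather}
[P+\pi]=-q\,[P],\qquad q=e^{-\pi\cot\theta}=\exp\Big\{-\frac\pi{\sigma^{3}}-\frac{\pi z}{2\sigma}+O(\sigma)\Big\},\label{shift}\\
[-P](-\sigma,z)=[P](\sigma,z),\qquad [\bar P](\bar\sigma,\bar z)=-\overline{[P](\sigma,z)}.\label{sym}
\end{gather}
The exponent in \eqref{br} is
\begin{equation}\label{expo}
\frac{f(u)}{\sigma^3}-\frac z{2\sigma}(\tan u+u)+O(|\sigma u|),\qquad f(u)=\tan u-u .
\end{equation}

\paragraph{The paths.}
For $y>0$, the imaginary part of $f(x+iy)$ has the sign of $\Psi(y)-\cos2x$, where
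\[
\Psi(y)=\frac{\sinh2y}{y}-\cosh2y=1-\sum_{n\ge1}\frac{(2n-1)(2y)^{2n}}{(2n+1)!}.
\]
This function decreases from $1$ to $-\infty$. So in the upper half plane $f$ is real exactly on an arch $\Gamma_+$ from $0$ to $\pi$ and on its translates by multiples of $\pi$. The derivative $f'=\tan^2u$ vanishes only on $\pi\mathbb Z$, so $f$ decreases from $0$ to $-\pi$ along $\Gamma_+$. Let $\Gamma_-=\bar\Gamma_+$. Let $\Gamma_0$ be the segment of the negative axis, starting at $0$, on which $f$ decreases from $0$ to $-\pi$.

Between $[0,\pi]$ and $\Gamma_+$ we have $\Im f>0$, and above all the arches we have $\Im f<0$. On the closure of either region, $f$ is continuous as a map of the sphere, and it takes the boundary bijectively onto $\mathbb R\cup\{\infty\}$. By the argument principle, it maps each closed region homeomorphically onto a closed half plane. Inverting these maps and using reflections, we obtain paths $P_\vartheta$ that leave $0$ in the direction $\vartheta$ and satisfy
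\[
f(P_\vartheta(t))=te^{3i\vartheta},\qquad0\le t\le2\pi .
\]
They form three families, each continuous in $(\vartheta,t)$.
\begin{enumerate}
\item[(a)] For $-\pi/3\le\vartheta\le\pi/3$ they lie in the closed region between $\Gamma_-$ and $\Gamma_+$.
\item[(b)] For $\pi/3\le\vartheta\le2\pi/3$ they lie in the closed region above the arches.
\item[(c)] For $2\pi/3\le\vartheta\le\pi$ they are the mirror images $-\bar P_{\pi-\vartheta}$ of paths in (a).
\end{enumerate}
All of them lie in one compact set without poles.

Suppose that $|\arg(-\sigma^{-3}e^{3i\vartheta})|\le0.3$. Let $P$ be either $P_\vartheta$ or its first half $t\le\pi$. Then
\begin{equation}\label{lim}
[P]=\frac1{2\pi i}\int_0^{\infty e^{i(\vartheta-\arg\sigma)}}e^{v^3/3-zv}\,dv+O(\ep).
\end{equation}
To see this, put $u=\sigma v$. On $P$ we have $|f(u)|\ge c|u|^3$, so by \eqref{expo} the integrand is $O(e^{-c|v|^3})$. For $|v|\le|\sigma|^{-1/5}$ it equals $e^{v^3/3-zv}[1+O(|\ep|(1+|v|)^5)]$. Straightening this part of the path in the leading term gives \eqref{lim}.

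Let $Q=\exp\{-0.9\pi|\sigma|^{-3}\}$. Since $\cos0.3>0.95$, \eqref{expo} also shows that the second half of $P_\vartheta$ contributes $O(Q)$.

\paragraph{Continuation in $\sigma$.}
For $|\arg\sigma-\varphi|<0.1$ consider
\[
[P_{\varphi+\pi/3}]-[P_{\varphi-\pi/3}],
\]
with the second path taken from family (a). For $0\le\varphi\le\pi/3$ we take the first path from (b) and call the result $F_\varphi$. For $\pi/3\le\varphi\le\pi/2$ we take it from (c) and call the result $\tilde F_\varphi$. By \eqref{lim} and the contour integral for $\Ai$ \cite[9.5.4]{DLMF}, each of these functions is $\Ai(z)+O(\ep)$. Each therefore has one zero near a given root $r$ of $\Ai$. We show that neighboring zeros differ by $O(Q^2)$.

Two of the functions $F_\varphi$, where both are defined, differ by integrals along the arcs traced by the endpoints $t=2\pi$. These integrals are $O(Q^2)$ by \eqref{expo}, and \eqref{zero} applies. The same holds for two of the $\tilde F_\varphi$.

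It remains to compare the two definitions at $\varphi=\pi/3$, where $q^{-1}=O(Q)$. Both versions of $P_{2\pi/3}$ follow $-\Gamma_-$ to the saddle point $-\pi$. From there, version (b) follows $-\Gamma_--\pi$ and version (c) follows $-\Gamma_0-\pi$. By \eqref{shift},
\[
F_{\pi/3}=(1-q^{-1})[-\Gamma_-]-[P_0],\qquad\tilde F_{\pi/3}=[-\Gamma_-]-q^{-1}[-\Gamma_0]-[P_0].
\]
Since $-\Gamma_0$ is the first half of $P_0$,
\[
\tilde F_{\pi/3}-(1+q^{-1})F_{\pi/3}=q^{-2}[-\Gamma_-]+q^{-1}\big([P_0]-[-\Gamma_0]\big)=O(Q^2).
\]
The factor $1+q^{-1}$ has no zeros, so here too the zeros differ by $O(Q^2)$. Finally, \eqref{sym} shows that $\tilde F_{\pi/2}$ takes real values when $\sigma$ is imaginary and $z$ is real. Its zero is therefore real for $\ep<0$.

Now let $\varphi$ run through the multiples of $\pi/60$ in $[0,\pi/2]$, using both definitions at $\pi/3$. Substitute the zeros into
\begin{equation}\label{nuz}
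\nu=(1-\sqrt\rho)^2+\sqrt\rho\,(\ep^3-\ep^4z).
\end{equation}
The resulting functions $Y_m(\ep)$ satisfy hypothesis (i) of Lemma \ref{lem}, with $\tau=3/2$ and $A'=1.8\pi$.

\paragraph{The positive axis.}
For $|\arg\sigma|<0.1$ put
\[
R=[\Gamma_+]-[\Gamma_-],\qquad S=i\big([\Gamma_+]+[\Gamma_-]-2[\Gamma_0]\big).
\]
Both functions are real, by \eqref{sym}. By \eqref{lim} and \cite[9.5.4--5], $R=\Ai(z)+O(\ep)$ and $S=\Bi(z)+O(\ep)$. The two arches form a loop about $\pi/2$, so for integer $K$ the equation $R=0$ is the \emph{exact} eigenvalue equation. Let $z_*=r+O(\ep)$ be its root near $r$, and let $\nu$ be the corresponding value of \eqref{nuz}.

In $F_0$, the path $P_{\pi/3}$ is $\Gamma_+$ followed by $\Gamma_++\pi$, and $P_{-\pi/3}$ is $\Gamma_-$ followed by $\Gamma_0+\pi$. Thus
\[
F_0=(1-q)[\Gamma_+]-[\Gamma_-]+q[\Gamma_0]=\Big(1-\frac q2\Big)R+\frac{iq}2\,S .
\]
Here $q=O(Q)$, so \eqref{zero} and \eqref{nuz} give
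\[
Y_1=\nu+i\,\frac{\sqrt\rho\,\ep^4\,qS}{2R_z}\bigg|_{z=z_*}+O(Q^2).
\]
The Wronskian relation $\Ai\,\Bi'-\Ai'\,\Bi=1/\pi$ shows that
\begin{equation}\label{wr}
\frac{S}{R_z}\bigg|_{z=z_*}\longrightarrow\frac{\Bi(r)}{\Ai'(r)}=-\frac1{\pi I(r)}.
\end{equation}
In view of \eqref{shift}, hypotheses (ii) and (iii) hold with
\[
A=\pi,\qquad B=\frac{\pi r}2,\qquad\beta=4,\qquad C=\frac{\sqrt\rho}{2\pi^2I(r)},
\]
and with $\kappa$ exponentially small. We may therefore put $\xi=0$, and \eqref{late}--\eqref{Mgen} become \eqref{lateA}--\eqref{MA}.

To recover the last term of \eqref{zk1}, we keep one more order in \eqref{lim}. The integrand acquires the factor
\[
1+\ep\big(\tfrac2{15}v^5-\tfrac16zv^3+\tfrac12v^2-\tfrac12z^2v\big).
\]
Each power of $v$ acts as $-d/dz$. The Airy equation then gives $R=\frac8{15}r^2\Ai'(r)\,\ep+o(\ep)$ at $z=r$. Hence $z_*=r-\frac8{15}r^2\ep+o(\ep)$.

\paragraph{The index.}
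We must still decide which eigenvalue belongs to $r$. Let $\mathbf J$ be the symmetric tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-\sqrt{n/(n+1)}$, $1\le n<K$. Let $\lambda_0^\circ<\lambda_1^\circ<\cdots$ be its eigenvalues. Rewriting \eqref{rec} for $\sqrt{n+1}\,U_n$, we see that the $\lambda_j$ are the eigenvalues of $\mathbf J$ after $\sqrt\rho$ is subtracted from its last diagonal entry. Interlacing and Gershgorin's theorem give
\begin{equation}\label{inter}
\lambda_0\le\lambda_0^\circ\le\lambda_1\le\lambda_1^\circ\le\cdots,\qquad\lambda_0^\circ\ge2-2\sqrt{1-1/K}\ge1/K .
\end{equation}
If $0\le\rho<1$ and $K$ is large, Gershgorin's theorem also gives $\lambda_0\ge1/K$. All eigenvalues then have $z\le0$. On a fixed interval $[-Z,0]$ with $\Ai(-Z)\neq0$, the function $R$ has one zero near each root of $\Ai$ and no others. Therefore $\nu_j$ belongs to $r_j$, and Theorem \ref{t1} is proved. The choice $\rho=0$ shows that $\lambda_j^\circ$ also belongs to $r_j$.

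\subsection{The case $\rho>1$}

We shall find an eigenvalue $\nu\sim1/K$. It has $\lambda<0$, so by \eqref{inter} it is $\nu_0$. It lies outside the range of bounded $z$ used in section \ref{sA}, while all other eigenvalues have $z\le0$ there. Hence $\nu_j$ belongs to $r_{j-1}$ for $j\ge1$. This gives the first assertion of Theorem \ref{t2}.

\paragraph{The integral.}
We now put $\ep=1/K$ and $2\gamma=L=\ell-2\ep z$, where $|z-\alpha|\le1$. Then
\begin{equation}\label{nub}
\nu=(e^{\ep z}-1)(\rho e^{-\ep z}-1),\qquad b=\alpha+2\alpha(\alpha+1)\ep z+O(\ep^2).
\end{equation}
For a path $P$ starting at $0$, define
\[
\langle P\rangle=\frac{\ep^{-2}}{\Gamma(-b)}\int_Pe^{-w/\ep}\,(e^{w+\ep z}-1)\Big(\frac{e^w-1}{\ep}\Big)^{-b-1}\Big(\frac{e^L-e^w}{e^L-1}\Big)^{b}dw,
\]
with principal branches at the start of $P$. We first regard $b$ as a free parameter in $(-1,0)$, and then continue analytically to $\Re b>-1$. To do so, put $w=\ep v$ and integrate term by term over $|v|\le1$. This produces the factors $1/[\Gamma(-b)(k-b)]$, $k\ge0$, which are entire in $b$ and uniformly bounded on compact sets. Identities obtained by deforming paths persist under this continuation.

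In \eqref{gen}, collapse the loop onto the real cut and put $\zeta=e^{w-\gamma}$. We obtain
\[
\Delta=-\frac{e^{K\gamma}(1-e^{-L})^b\,\ep^{1-b}}{\Gamma(1+b)}\,R,\qquad R=\big\langle[0,L]\big\rangle,
\]
first for $-1<b<0$ and then for $\Re b>-1$. So $R=0$ is again the exact eigenvalue equation.

In terms of $v$, the integrand of $\langle P\rangle$ is $e^{-v}v^{-b-1}(v+z)/\Gamma(-b)$ times a factor that is holomorphic near $w=0$ and equals $1+O(|\ep|(1+|v|))$. On all the paths used below we have $\Re v\ge c|v|$. Watson's lemma therefore gives
\begin{equation}\label{wat}
\langle P\rangle=z-b+O(\ep)=z-\alpha+O(\ep).
\end{equation}
In particular $R$ has a real zero $z_*=\alpha+O(\ep)$. By \eqref{nub}, this yields the eigenvalue $\nu_0=\ep+O(\ep^2)$.

\paragraph{Continuation in $\ep$.}
Choose $\Lambda\notin2\pi\mathbb Z$, a number $A'$ and a small $d>0$ such that
\[
\ell<A'<\Lambda\cos d<\Lambda<\min\big(2\ell,\,|\ell+2\pi i|\big).
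\]
For small $\ep$, the only singularities of the integrand in $|w|\le\Lambda$ are $L$ and multiples of $2\pi i$. For $0\le\varphi\le\pi$ and $|\arg\ep-\varphi|<d$, let $F_\varphi=\langle[0,\Lambda e^{i\varphi}]\rangle$. At $\varphi=0$ the path is given a small fixed indentation above $\ell$. At $\varphi=\pi/2$ we use two versions, indented to the right and to the left of the points $2\pi im$, $m\geq1$. By \eqref{wat}, each $F_\varphi$ has one zero near $\alpha$.

Take a finite set of angles, with spacing less than $d$, that contains $0$, $\pi/2$ and $\pi$. Neighboring functions in the same quadrant differ by an integral along $|w|=\Lambda$, which is $O(e^{-A'/|\ep|})$. Also $F_\pi$ takes real values for $\ep<0$ and real $z$.

To compare the two versions at $\varphi=\pi/2$, extend both paths to $i\infty$ with the same rule of indentation. This costs $O(e^{-A'/|\ep|})$. Call the extended paths $P^+$ (right) and $P^-$ (left). In each period, $e^w-1$ winds once about $0$ along $P^+$, and it does not wind along $P^-$. A shift by $2\pi i$ thus multiplies the integrand by $\chi_+=e^{-2\pi i/\ep-2\pi ib}$ on $P^+$, and by $\chi_-=e^{-2\pi i/\ep}$ on $P^-$. For $-1<b<0$ we can shrink the indentations and sum a geometric series, which gives $(1-\chi_\pm)\langle P^\pm\rangle=\langle[0,2\pi i]\rangle$. By continuation in $b$,
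\[
(1-\chi_+)\langle P^+\rangle=(1-\chi_-)\langle P^-\rangle .
\]
Both $\chi_\pm$ are exponentially small, so $\langle P^+\rangle$ and $\langle P^-\rangle$ have the same zero. Substituting the zeros of the $F_\varphi$ into \eqref{nub}, and using \eqref{zero}, we get functions $Y_m$ that satisfy hypothesis (i) with $\tau=1$.

\paragraph{The positive axis.}
Since $\Re b>0$, the path of $F_0$ can be moved to pass through $L$. As $w$ passes above $L$, the argument of $e^L-e^w$ decreases by $\pi$. Hence $F_0=R+e^{-i\pi b}S/\Gamma(-b)$, where
\[
S=\ep^{b-1}\int_L^\Lambda e^{-w/\ep}(e^{w+\ep z}-1)(e^w-1)^{-b-1}\Big(\frac{e^w-e^L}{e^L-1}\Big)^bdw .
\]
This function is real. Watson's lemma at $w=L$ gives, uniformly for $|\arg\ep|<d$,
\[
S\sim\Gamma(1+\alpha)\,\alpha^\alpha(\alpha+1)^\alpha e^{2z}\,\ep^{2\alpha}e^{-\ell/\ep}.
\]
We now use \eqref{zero}, the reflection formula $1/\Gamma(-b)=-\Gamma(1+b)\sin(\pi b)/\pi$, and $\partial\nu/\partial z\sim\ep/\alpha$. With all quantities evaluated at $z_*$, we find
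\[
Y_1=\nu_0+\frac{e^{-i\pi b}\sin\pi b}{\pi}\,W+O(e^{-A'/|\ep|}),\qquad
W=\frac{\partial\nu}{\partial z}\,\frac{\Gamma(1+b)S}{R_z}\sim C_0\,\ep^{2\alpha+1}e^{-\ell/\ep}.
\]
Both $b$ and $W$ are real functions. Up to negligible terms, therefore,
\[
D=-\frac{\sin^2\pi b}{\pi^2}\,W,\qquad\kappa=\cot\pi b,\qquad\text{where } b=\alpha+2\alpha^2(\alpha+1)\ep+O(\ep^2).
\]
So (ii) and (iii) hold with $A=\ell$, $B=0$, and with $C$ and $\beta$ as in \eqref{cases}.

This $\kappa$ differs from the value in \eqref{cases} by $O(1/K)$ if $\alpha\notin\mathbb Z$, and by $O(1)$ if $\alpha\in\mathbb Z$. We have $d\xi/d\kappa=\sqrt{\pi/2}\,e^{-\xi^2/2}$, and in the second case $e^{\xi^2/2}\sim\sqrt{\pi/2}\,\xi\kappa$. In both cases, then, $\xi$ changes by $O(1/K)$. This changes $M$ by $o(1)$ and $T$ by a factor $1+o(1)$. Theorem \ref{t2} now follows from Lemma \ref{lem}.

\subsection{The case $\rho\sim1$}

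We return to the notation of section \ref{sA}, with $\rho=1+\eta\sigma^4$. Only the factor $g$ in \eqref{br} must be changed. We normalize it as
\[
g=\sigma^{-4}\big(\sqrt\rho\,e^{-\theta s}-1\big)=\frac\eta2-v+O\big(|\ep|(1+|v|)^3\big),\qquad u=\sigma v .
\]
It is still a holomorphic function of $s=\tan u$, and \eqref{shift} and \eqref{sym} still hold. All the identities between path integrals are therefore unchanged. The bounds $O(Q)$ and $O(Q^2)$ also persist, since $g=O(1/|\sigma|)$ on the paths. The integrand in \eqref{lim} gains the factor $\frac\eta2-v$. Hence $R$, $F_\varphi$ and $\tilde F_\varphi$ equal $\Ai'+\frac\eta2\Ai+O(\ep)$, while $S=\Bi'+\frac\eta2\Bi+O(\ep)$.

Let $r$ be a real root of $\Ai'+\frac\eta2\Ai$. Then $\Ai(r)\ne0$ and $I(r)=(\eta^2/4-r)\Ai(r)^2$. The Airy equation and the Wronskian give
\[
\Big(\Ai'+\frac\eta2\Ai\Big)'(r)=-\frac{I(r)}{\Ai(r)}\ne0,\qquad\Big(\Bi'+\frac\eta2\Bi\Big)(r)=\frac1{\pi\Ai(r)}.
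\]
So the root is simple, and $S/R_z$ again tends to $-1/(\pi I(r))$, as in \eqref{wr}. In \eqref{nuz}, $\sqrt\rho$ is now a real analytic function of $\ep$ that tends to $1$. Lemma \ref{lem} applies as before, with $C=1/(2\pi^2I(r))$.

It remains to identify the index. Since $(\Ai'/\Ai)'=-I/\Ai^2<0$, the ratio $\Ai'/\Ai$ decreases from $+\infty$ to $-\infty$ on each interval $(r_j,r_{j-1})$, where $r_{-1}=+\infty$. Hence $r_j<r_j^*<r_{j-1}$. For large $K$, the eigenvalue belonging to $r_j^*$ thus lies strictly below $\lambda_j^\circ$, and strictly above $\lambda_{j-1}^\circ$ if $j\ge1$. By \eqref{inter} it is $\lambda_j$. This proves Theorem \ref{t3}.

\subsection{The lower bound}

By \eqref{best}, the first part of Theorem \ref{t4} follows if $M(K)$ is uniformly distributed modulo $1$. We use two sufficient conditions from \cite[Ch.~1, Corollary 2.1 and Theorem 3.3]{KN}. The first, due to Fej\'er, is that $M'(x)$ is eventually monotone, with $M'(x)\to0$ and $x|M'(x)|\to\infty$. The second is that $M(K+1)-M(K)$ has an irrational limit.

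Fej\'er's condition covers \eqref{MA}, whatever the coefficient of $K^{1/6}$. For the crossing index of $\nu_0$ in Theorem \ref{t2} we have $\xi=O(\sqrt{\log K})$ and $d\xi/dK=O(1/K)$. Hence $M(K+1)-M(K)\to\ell$, which settles the case of irrational $\ell$. If $\ell$ is rational, then $\rho=e^\ell$ is irrational, and so is $\alpha$. Thus $\xi$ is a nonzero constant. On each residue class of $K$ modulo the denominator of $\ell$, the term $K\ell$ is constant modulo $1$. Fej\'er's condition then applies to $\xi\sqrt{K\ell}$ on that class.

Now change the parameter, writing $\ep=\tilde\ep+c_2\tilde\ep^{\,2}+\cdots$. We have
\[
\ep^{-3/2}=\tilde\ep^{\,-3/2}-\tfrac32c_2\,\tilde\ep^{\,-1/2}+o(1),\qquad\ep^{-1}=\tilde\ep^{\,-1}-c_2+o(1).
\]
The hypotheses of Lemma \ref{lem} therefore hold for $\tilde\ep$, in slightly narrower sectors and with a slightly smaller $A'$. Among the other constants, only $B$ changes when $\tau=3/2$, and only $C$ changes when $\tau=1$. For a given $K$ the values of $D$ and $\kappa$ are the same as before, so \eqref{Tgen} changes by a factor $1+o(1)$. Apart from $o(1)$ terms, \eqref{Mgen} changes by a multiple of $K^{1/6}$ when $\tau=3/2$, and by a constant when $\tau=1$. It is still uniformly distributed modulo $1$. This completes the proof of Theorem \ref{t4}.

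\section{Numerical studies}

Table \ref{tab} shows the sizes involved for $j=0$, at the two loads tabulated in \cite{ZK13}. The columns headed ``Error'' give the absolute errors of \eqref{zk1} and \eqref{zk2}, converted from Tables 1 and 2 of that paper. The other columns evaluate our formulas for $M(K)$ and $T(K)$. For $\rho=4$ we have $\alpha=\frac13$, $\xi\approx0.67$ and $T(K)\approx0.72\,K^{-13/6}4^{-K}$.

\begin{table}[ht]
\centering
\caption{Errors of the known approximations to $\nu_0$, with the crossing index and error scale.}\label{tab}
\vspace{3mm}
\begin{tabular}{|c||c|c|c||c|c|c|}\hline
&\multicolumn{3}{c||}{$\rho=0.25$}&\multicolumn{3}{c|}{$\rho=4$}\\\hline
$K$&Error&$M(K)$&$T(K)$&Error&$M(K)$&$T(K)$\\\hline
10&2.2E-02&17.0&1.3E-05&3.1E-05&18.8&4.7E-09\\\hline
30&1.6E-03&27.3&4.9E-09&2.9E-07&48.3&3.9E-22\\\hline
100&7.8E-05&47.9&2.1E-15&2.2E-09&148.9&2.1E-65\\\hline
\end{tabular}
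\end{table}

The entries for $M$ and $T$ are values of asymptotic formulas. They are not computed minima, and our theorems give no explicit bound on the $o(1)$ terms at these capacities. They suggest that for $\rho=0.25$ and $K=100$, further terms can supply about ten more correct digits before the divergence takes over.

\begin{thebibliography}{99}

\bibitem{Ba} W. Balser, \emph{Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations}, Springer, New York, 2000.

\bibitem{BW} C. M. Bender and T. T. Wu, Anharmonic oscillator. II. A study of perturbation theory in large order, \emph{Phys. Rev. D} 7 (1973), 1620--1636.

\bibitem{BH} M. V. Berry and C. J. Howls, Hyperasymptotics for integrals with saddles, \emph{Proc. Roy. Soc. London A} 434 (1991), 657--675.

\bibitem{BoW} R. Bo and R. Wong, Asymptotic behavior of the Pollaczek polynomials and their zeros, \emph{Stud. Appl. Math.} 96 (1996), 307--338.

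\bibitem{Ch} S. J. Chapman, Large-order perturbation theory of linear eigenvalue problems, arXiv:2509.14763 (2025).

\bibitem{CMT} E. G. Coffman, Jr., R. R. Muntz and H. Trotter, Waiting time distributions for processor-sharing systems, \emph{J. ACM} 17 (1970), 123--130.

\bibitem{Di} R. B. Dingle, \emph{Asymptotic Expansions: Their Derivation and Interpretation}, Academic Press, London, 1973.

\bibitem{GB} F. Guillemin and J. Boyer, Analysis of the $M/M/1$ queue with processor sharing via spectral theory, \emph{Queueing Systems} 39 (2001), 377--397.

\bibitem{HW} X.-M. Huang and R. Wong, Uniform asymptotics and zeros of the associated Pollaczek polynomials, \emph{Stud. Appl. Math.} 145 (2020), 625--646.

\bibitem{Is} M. E. H. Ismail, Asymptotics of Pollaczek polynomials and their zeros, \emph{SIAM J. Math. Anal.} 25 (1994), 462--473.

\bibitem{K90} C. Knessl, On finite capacity processor-shared queues, \emph{SIAM J. Appl. Math.} 50 (1990), 264--287.

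\bibitem{K93} C. Knessl, On the sojourn time distribution in a finite capacity processor shared queue, \emph{J. ACM} 40 (1993), 1238--1301.

\bibitem{KN} L. Kuipers and H. Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, New York, 1974.

\bibitem{Ne} G. Nemes, Proofs of two conjectures on the real zeros of the cylinder and Airy functions, arXiv:2010.13069 (2020).

\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, https://dlmf.nist.gov.

\bibitem{ZK09} Q. Zhen and C. Knessl, On sojourn times in the finite capacity $M/M/1$ queue with processor sharing, arXiv:0907.2908 (2009).

\bibitem{ZK13} Q. Zhen and C. Knessl, Asymptotic analysis of spectral properties of finite capacity processor shared queues, \emph{Stud. Appl. Math.} 131 (2013), 179--210; arXiv:1309.2702.

\end{thebibliography}

\end{document}
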